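\documentclass[11pt,reqno]{amsart}
\usepackage[shortlabels]{enumitem}
\usepackage{mathtools,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ha}{{\scriptscriptstyle\mathsf{H}}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title[A stability lower bound for complex matrix inversion]{A stability lower bound for complex matrix inversion via real matrix inversions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
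Frobenius inversion computes the inverse of an $n\times n$ complex matrix $A+iB$ with two real inversions and three real multiplications. We prove that no short algorithm of this kind is normwise stable. Partition $A$ and $B$ into $q\times q$ blocks, with $q$ fixed. Allow real linear combinations and products of blocks, and inversions of real block matrices of order less than $2n$, but no transposes. For every $\varepsilon>0$ and all large $n$ divisible by $q$, there is a matrix of condition number at most $n^\varepsilon$ on which every such algorithm with at most $n^{1/5}$ steps either has relative error above $1/10$ or encounters a coefficient or matrix of size above $2^{n^c}$, where $c=c(q,\varepsilon)>0$. This holds even for algorithms tailored to the matrix. It follows that, in the normwise model of rounding errors, a precision of $n^c$ bits does not guarantee one correct digit. The growth becomes polynomial if one allows transposes, or one real inversion of order $2n$, or $O(n)$ steps. For Frobenius inversion itself, we give explicit matrices of even order $n$ and condition number $\kappa$ for which every real shift $A-\mu B$ has condition number at least $\kappa^{n/2}/2$. As $\kappa\to\infty$, this exponent is sharp to within one.
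\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X=A+iB\in\GL_n(\mathbb{C})$ with $A,B$ real. When $A$ is invertible,
\begin{equation}\label{eq:frob}
X^{-1}=(A+BA^{-1}B)^{-1}-iA^{-1}B(A+BA^{-1}B)^{-1}.
\end{equation}
Dai, Lim, and Ye \cite{DLY} call this formula \emph{Frobenius inversion} and study its operation count. They remove the assumption on $A$ by applying it to $(1+i\mu)X$ for a random real $\mu$, so that the first matrix to be inverted becomes $A-\mu B$. Their experiments show little loss of accuracy, and they leave the rounding error analysis to future work.

We ask how far the accuracy of such methods can be improved. One could choose $\mu$ better, find a different formula, append an iteration, or work with smaller blocks. We will show that in the worst case none of this is enough. The best shift can leave a condition number that is exponential in $n$ (Section~\ref{sec:shift}). More importantly, every short transpose-free algorithm whose real inversions have order less than $2n$ suffers superpolynomial growth, for any fixed block partition (Sections~\ref{sec:analytic} and \ref{sec:lower}). Allowing transposes, order $2n$, or linearly many steps removes the obstruction (Section~\ref{sec:upper}).

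\subsection{Real programs}\label{sec:model}

Fix $q\ge1$, let $n=qd$, and partition $A$ and $B$ into $d\times d$ blocks $A_{\alpha\beta}$ and $B_{\alpha\beta}$, $1\le\alpha,\beta\le q$. A \emph{real program} works on a list of $d\times d$ matrices, which initially consists of $I$ and these $2q^2$ blocks. Each step does one of the following:
\begin{enumerate}[\normalfont(i)]
\item appends a linear combination, with real coefficients, of members of the list;
\item appends the product of two members;
\item arranges members into an $m\times m$ block matrix $P$, where $m\le 2q-1$, and appends the $m^2$ blocks of $P^{-1}$.
\end{enumerate}
At the end, $2q^2$ members are designated as the blocks of the real and imaginary parts of the output $Y$. The program is \emph{defined} at an input if every such $P$ is invertible. Its \emph{growth} at that input is the largest of the moduli of its coefficients and the norms of the members of its list.

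The case $q=1$ is the setting of \cite[Section~2.3]{DLY}. Larger $q$ admits constant factors of the form $Z\otimes I_d$ and pivoting among blocks. After separating real and imaginary parts, it also admits complex inversions of up to $q-1$ block rows, as in Strassen's recursion \cite{Strassen} stopped at a fixed depth.

Our main result, Theorem~\ref{thm:main}, says that if $b\ge2$, $1\le s\le2^b$, and $n\ge Cs^4b^7$, then there is one matrix $X$ with $\|X\|,\|X^{-1}\|\le b^C$ such that, for every real program with at most $s$ steps,
\begin{equation}\label{eq:main}
\|Y-X^{-1}\|\le\tfrac1{10}\|X^{-1}\|\quad\Longrightarrow\quad\text{growth}>2^b .
\end{equation}
Here $C$ depends only on $q$. Taking $s=\lfloor n^{1/5}\rfloor$ and $b=\lceil n^c\rceil$ with small $c$ gives the statement in the abstract. Taking $b=\lceil(\log_2n)^2\rceil$ gives growth above $n^{\log_2n}$ on a matrix whose condition number is polylogarithmic in $n$. The program is chosen after $X$, so the bound applies to every outcome of a randomized or adaptive choice of scalars and steps. Corollary~\ref{cor:round} turns it into a bound on precision, which no rescaling of intermediate matrices can avoid.

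\subsection*{Caveat} These are worst-case results, and they are consistent with good behavior on random matrices. Real programs cannot transpose, exchange individual rows, or multiply by arbitrary constant matrices. Gaussian elimination with pivoting and dense random preconditioning therefore lie outside the model. The matrix in \eqref{eq:main} comes from a probabilistic argument, and the constants are large. The example in Section~\ref{sec:shift} is explicit and already effective for $n=110$.

\subsection{Why smaller inversions fail}

Take $q=1$, and let $X$ be a weighted shift with weights $e^{i\theta_k}$. Apply a real polynomial $p(A,B)$ to a finitely supported real vector. Beyond the support, the $k$th entry of the result has the form $\alpha\cos\theta_k+\beta\sin\theta_k$, where the real numbers $\alpha,\beta$ depend only on earlier angles. We can choose the angles one at a time so that all these entries vanish. Thus, if $p(A,B)$ has a bounded inverse for all choices of angles, its triangular sections must have bounded inverses too. This forces $1/p$ to be analytic near $A=B=0$. A program all of whose inversions have this property cannot produce the pole of $X^{-1}$ at the origin.

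The difficulty is that the angles depend on the program, and that there are exponentially many ways to choose them. We show that a zero at specially chosen angles can be detected by varying just one of a set of random complex angles (Lemma~\ref{lem:zeros}). A nonnormal matrix imitates this one-parameter variation with exponentially small error (Lemma~\ref{lem:W}). A direct sum of polynomially many such matrices then defeats all short programs at once.

\subsection{Previous works}

Chen, Uhlmann, and Ye \cite{CUY} extend Frobenius inversion and its operation counts to quaternions. Reutenauer \cite{Reutenauer} determines how many nested inversions the inverse of a generic block matrix requires. Neither work proves bounds on stability. The closest qualitative result that we know is due to Vol\v{c}i\v{c} \cite{Volcic1}, \cite[Remark~2.2]{Volcic2}: a noncommutative rational function need not have a single expression that is defined on its whole domain. In that result the bad input depends on the expression.

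The instability of particular block eliminations is well known \cite{DHS,Higham}. So is the remedy of passing to $X^\ha X$ \cite{BH,DDH}, which uses a transpose. Zhang \cite{Zhang} tests a particular triangular recursion against worst-case admissible errors in its matrix products, and we use a similar notion of admissibility. Derezi\'nski, Epperly, and Meyer \cite{DEM} prove lower bounds for solving linear systems by matrix--vector products, with and without transposes. In their model matrix products and inversions are not available as single steps. We know of no earlier lower bound on growth that applies to all programs in Section~\ref{sec:model}, even for $q=1$.

Several of our tools are classical. We use theorems of Dieudonn\'e \cite{Dieudonne} and of Brudnyi and Ganzburg \cite{BG}, stated where they are needed. Lemma~\ref{lem:W} is a standard example from the theory of pseudospectra \cite{TE}. The proof of Lemma~\ref{lem:zeros} is a Gaussian form of the argument behind Lelong's lower bound for the area of a zero set. The use of one random sample against all short programs follows Heintz and Schnorr \cite{HS}.

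\subsection{Notations and conventions}

We write $\|\cdot\|$ for the spectral norm, $\sigma_{\min}$ for the least singular value, and $\kappa(X)=\|X\|\|X^{-1}\|$, with $\kappa(X)=\infty$ for singular $X$. The unit circle is $\mathbb{T}$. The letter $C$ and all implied constants depend only on $q$, and $C$ may change from line to line. We will often use that an $m\times m$ block matrix has norm at most $m$ times the largest norm of its blocks.

\section{Frobenius inversion with the best shift}\label{sec:shift}

The matrices $A-\mu B$ and $B$ are scalar multiples of matrices $\re(e^{i\theta}X)$, $\theta\in\mathbb{R}$. The next result therefore covers the almost sure Frobenius inversion of \cite[Section~4.2]{DLY}, whatever the distribution of $\mu$.

\begin{theorem}[Conditioning of the best shift]\label{thm:shift}
Let $\kappa\ge1$.
\begin{enumerate}[\normalfont(i)]
\item For every even $n$ there is $X\in\GL_n(\mathbb{C})$ with $\kappa(X)=\kappa$ such that $\kappa(\re(e^{i\theta}X))\ge\kappa^{n/2}/2$ for all $\theta\in\mathbb{R}$.
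\item For every $X\in\GL_n(\mathbb{C})$ with $\kappa(X)=\kappa$ there is $\theta\in\mathbb{R}$ such that
\[
\|(\re(e^{i\theta}X))^{-1}\|\le2\|X^{-1}\|(\kappa^{1/2}+\kappa^{-1/2})^n .
\]
In particular, $\kappa(\re(e^{i\theta}X))\le2\kappa(\kappa^{1/2}+\kappa^{-1/2})^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $n=2h$, and index coordinates by $1-h,\dots,h$ modulo $n$. Define $J_1e_j=e_{1-j}$, $J_2e_j=e_{-j}$, and $\Sigma e_j=\sigma_je_j$, where $\sigma_j=\kappa$ for $1\le j\le h$ and $\sigma_j=1$ otherwise. Set
\[
X=\tfrac12(I+iJ_1)\Sigma(I+iJ_2).
\]
The matrices $(I+iJ_l)/\sqrt2$ are unitary, so $\kappa(X)=\kappa$. Since $I-iJ_l=-i(I+iJ_l)J_l$, the matrix $2\re(e^{i\theta}X)$ has the same singular values as $H=\Sigma+zJ_1\Sigma J_2$, where $z=-e^{-2i\theta}$.

Let $v_j=(-z)^j\kappa^{-|j|}$ for $1-h\le j\le h$. Then $(Hv)_{j+1}=\sigma_{j+1}v_{j+1}+z\sigma_{-j}v_j$. This vanishes for $1-h\le j<h$ and has modulus at most $2\kappa^{1-h}$ for $j=h$. As $\|v\|\ge1$ and $\|He_1\|\ge\kappa$, we get $\kappa(H)\ge\kappa^h/2$.

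(ii) Let $W=X^{-1}\overline X$. Its singular values $\tau_j$ lie in $[\kappa^{-1},\kappa]$ and have product one. By the maximum principle, there is $z=e^{-2i\theta}\in\mathbb{T}$ such that $H=I+zW$ has $|\det H|\ge1$. Thus $\|H^{-1}\|$ is at most the product of the $n-1$ largest singular values of $H$. This product equals $|\det(U^\ha V+zU^\ha WV)|$ for some $n\times(n-1)$ isometries $U,V$. Multiplying $V$ by a unitary matrix, we may assume that $U^\ha WV$ has orthogonal columns. Hadamard's inequality and interlacing then give
\[
\|H^{-1}\|\le\prod_{j=1}^n(1+\tau_j)=\prod_{j=1}^n(\tau_j^{1/2}+\tau_j^{-1/2})\le(\kappa^{1/2}+\kappa^{-1/2})^n.
\]
It remains to note that $2\re(e^{i\theta}X)=e^{i\theta}XH$.
\end{proof}

For $\kappa=2$ and $n=110$, the matrices $A$ and $B$ in (i) have half-integer entries, at most two of them nonzero in each row. Yet every $A-\mu B$ has condition number at least $2^{54}$, and so is singular to double precision.

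\section{Real programs on weighted shifts}\label{sec:analytic}

In this section we run real programs on complex matrices $A_{\alpha\beta},B_{\alpha\beta}$, keeping the coefficients real. We will show that a program that is bounded on most members of two families of annuli has no singularity near the origin.

\subsection{Solving real linear equations}

The first lemma is the source of the restriction $m\le2q-1$. Let $E_{\alpha\beta}$ denote the $q\times q$ matrix units.

\begin{lemma}[A compact set of solutions]\label{lem:omega}
There are constants $K,C_0\ge1$ and a polynomial map $\varphi:\mathbb{C}^K\to\mathbb{C}^{q\times q}$, all depending only on $q$, with the following properties.
\begin{enumerate}[\normalfont(i)]
\item The map $\varphi$ is a product of factors $\diag(z,1,\dots,1)$ and $I+(z+z')E_{\alpha\beta}$, $\alpha\ne\beta$, in which each variable occurs once.
\item The set $\Omega=\varphi(\mathbb{T}^K)$ is closed under complex conjugation, and it meets the kernel of every real linear map $\mathbb{C}^{q\times q}\to\mathbb{R}^m$ with $m\le2q-1$.
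\item Every pair $(U,V)$ of $q\times q$ matrices with entries of modulus at most one is a complex linear combination of pairs $(\omega,\overline\omega)$, $\omega\in\Omega$, in which the moduli of the coefficients sum to at most $C_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal{V}\subseteq\mathbb{C}^{q\times q}$ be a real subspace of real codimension $2q-1$. Its complex span has complex dimension greater than $q^2-q$. By Dieudonn\'e's theorem \cite{Dieudonne}, a complex subspace of singular matrices has dimension at most $q^2-q$. So the determinant does not vanish identically on the complex span, and hence not on $\mathcal{V}$.

The function $\max\{|\det U|:U\in\mathcal{V},\ \|U\|_\F\le1\}$ is therefore positive and continuous on the compact Grassmannian of such subspaces. After scaling, we obtain one compact subset $\mathcal{C}$ of the group $\mathcal{G}=\{U:|\det U|=1\}$ that meets every $\mathcal{V}$. Enlarge $\mathcal{C}$ so that it contains a real basis $\omega_1,\dots,\omega_{2q^2}$ of $\mathbb{C}^{q\times q}$.

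Form the product of one diagonal factor and one factor for each $\alpha\ne\beta$, and let $\Omega_1\subseteq\mathcal{G}$ be the image of the torus under this product. The sum $z+z'$ covers the disc of radius two, and elementary matrices generate the special linear group. Thus $\mathcal{G}$ is the increasing union of the compact sets $\Omega_1^h$, $h\ge1$. By Baire's theorem one of them has interior. Finitely many translates of it cover $\mathcal{C}$, so $\mathcal{C}\subseteq\Omega_1^h$ for a larger $h$.

Let $\varphi$ be the product of $h$ copies in separate variables. It has real coefficients, so (i) and (ii) hold. The pairs $(\omega_l,\overline{\omega}_l)$ form a complex basis of the space of pairs, which gives (iii).
\end{proof}

For $q=1$ one may simply take $\varphi(z)=z$.

\subsection{Zeros on random annuli}

Given $N\ge1$, put $t=2\log(3N)$ and $\rho=e^{4t}=(3N)^8$. We define a \emph{random coordinate annulus} in $\mathbb{C}^N$ as follows. Choose $l\in\{1,\dots,N\}$ uniformly. Choose the coordinates $z_j$, $j\ne l$, independently. Their arguments are uniform, and $\log|z_j|$ is an independent centered normal variable, of variance $2t$ for $j<l$ and $t$ for $j>l$. Condition on $\rho^{-1}\le|z_j|\le\rho$ for all $j\neq l$. The annulus consists of the points with these coordinates and with $\rho^{-1}\le|z_l|\le\rho$.

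\begin{lemma}[Detecting a zero on the torus]\label{lem:zeros}
Let $f\in\mathbb{C}[z_1,\dots,z_N]$ have degree at most $N$ in each variable. If $f$ has a zero on $\mathbb{T}^N$, then it has a zero on a random coordinate annulus with probability at least $1/(24N^4)$.
\end{lemma}
\begin{proof}
Assume $f\ne0$. Write the zero as $e^{w^*}$, coordinatewise, with $w^*\in(i\mathbb{R})^N$. Let $g_1,\dots,g_N$ have independent standard normal real and imaginary parts, and set
\[
H(\tau_1,\dots,\tau_N)=\mathbb{E}\log\bigl|f\bigl(e^{w_1^*+\sqrt{\tau_1}g_1},\dots,e^{w_N^*+\sqrt{\tau_N}g_N}\bigr)\bigr|,\qquad t\le\tau_j\le2t.
\]
The density of a normal variable of variance $\tau\ge t$, reduced modulo $2\pi$, is at most
\begin{equation}\label{eq:theta}
\frac1{2\pi}\sum_{k\in\mathbb{Z}}e^{-k^2\tau/2}\le\frac1{2\pi}\Bigl(1+\frac2{3N-1}\Bigr)\le\frac1{2\pi}\Bigl(1+\frac1N\Bigr).
\end{equation}
The mean of $\bigl|\log|f|\bigr|$ over the torus with radii $e^{a_j}$ is at most a constant, depending on $f$, times $1+\sum_j|a_j|$. So $H$ is finite.

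For almost every $g$, the entire function $\zeta\mapsto f(e^{w^*+\zeta g})$ is nonzero and vanishes at $\zeta=0$. By Jensen's formula, the mean of its log modulus over $|\zeta|=\sqrt{2t}$ exceeds the mean over $|\zeta|=\sqrt t$ by at least $\frac12\log2$. The law of $g$ is invariant under multiplication by $\mathbb{T}$, so
\[
H(2t,\dots,2t)-H(t,\dots,t)\ge\tfrac12\log2 .
\]
Raise the variances from $t$ to $2t$ one at a time, in the order $1,\dots,N$. For some $l$, the increase at the $l$th change is at least $(\log2)/(2N)$.

Fix the other coordinates, and factor $f$ as a polynomial in $z_l$. The leading coefficient and the roots at zero contribute nothing to the increase. For a root $\xi\ne0$, the Laplacian of $w\mapsto\log|e^w-\xi|$ is $2\pi\sum_{e^{w'}=\xi}\delta_{w'}$. By the heat equation and \eqref{eq:theta}, this root contributes
\[
\pi\int_t^{2t}\sum_{e^{w'}=\xi}\frac{e^{-|w'-w_l^*|^2/(2\tau)}}{2\pi\tau}\,d\tau\le\sqrt t\,e^{-(\log|\xi|)^2/(4t)} .
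\]
This bound is nonnegative. By \eqref{eq:theta}, replacing the arguments of the other coordinates by uniform ones loses at most a factor $(1+1/N)^N\le e$. Hence, for this $l$ and before the conditioning,
\[
\mathbb{E}\sum_\xi\sqrt t\,e^{-(\log|\xi|)^2/(4t)}\ge\frac{\log2}{2eN}\ge\frac1{8N}.
\]
There are at most $N$ roots. If $p$ is the probability of a root with $|\log|\xi||\le4t$, it follows that $N\sqrt t\,(p+e^{-4t})\ge1/(8N)$. As $\sqrt t\le3N/2$, we get $p\ge1/(12N^3)-e^{-4t}$.

Each of the other $N-1$ coordinates violates $|\log|z_j||\le4t$ with probability at most $2e^{-4t}$. After conditioning, the probability of a root in the annulus is therefore at least
\[
\frac1{12N^3}-\frac{2N}{(3N)^{8}}\ge\frac1{24N^3}.
\]
Finally, this $l$ is chosen with probability $1/N$.
\end{proof}

\subsection{Configurations and tests}\label{sec:tests}

Fix an integer $b\ge2$. With $K$ and $C_0$ as in Lemma~\ref{lem:omega}, set
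\begin{equation}\label{eq:param}
\begin{gathered}
\Gamma=2^{b+1},\qquad \Lambda=4q\Gamma,\qquad D=\lceil2\log_2\Lambda\rceil,\qquad M=2D+1,\\
\nu=2q^2M,\qquad N=2qKM,\qquad \rho=(3N)^8,\qquad \eta=1/(24N^4),\\
r=1/(4C_0),\qquad R_0=(4\rho)^K,\qquad R=128q\nu C_0R_0 .
\end{gathered}
\end{equation}
Thus $D,M,N=O(b)$ and $R\le b^C$.

A \emph{site} is a pair $(U,V)$ of complex $q\times q$ matrices, and it is \emph{real} if $V=\overline U$. A \emph{configuration} $x\in\mathbb{C}^\nu$ consists of sites $x_k=(U_k,V_k)$, $k\in\mathbb{Z}/M\mathbb{Z}$. We write $|x|$ for the largest modulus of its entries. It defines $M\times M$ matrices by
\[
A_{\alpha\beta}(x)e_{k-1}=\frac{(U_k+V_k)_{\alpha\beta}}2\,e_k,\qquad
B_{\alpha\beta}(x)e_{k-1}=\frac{(U_k-V_k)_{\alpha\beta}}{2i}\,e_k .
\]
These have norm at most $|x|$. After reordering indices, $A(x)+iB(x)$ and $A(x)-iB(x)$ are block cyclic shifts with weights $U_k$ and $V_k$ respectively. Running a program \emph{at $x$} means running it on these inputs. Each member of its list is then a rational matrix function $G(x)$.

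A program that is defined at $x=0$ can also be run on formal power series in $2q^2$ noncommuting variables with real coefficients. Let $G^{(j)}$ be the homogeneous part of degree $j$ of a member $G$. Then $\sum_jG^{(j)}(x)$ is the Taylor expansion of $G(x)$ at zero. Multiplying out the shifts gives
\begin{equation}\label{eq:form}
G^{(j)}(x)e_k=G[x_{k+j},\dots,x_{k+1}]\,e_{k+j},
\end{equation}
where $G[\,\cdot\,,\dots,\cdot\,]$ is a $j$-linear form in the sites that is real on real sites. For $j=0$ it is the constant term. We use the same notation for $m\times m$ matrices of series. Their forms take values in $\mathbb{C}^{m\times m}$, and their evaluations act on sequences of $M$ vectors in $\mathbb{C}^m$.

We will use two kinds of random sets of configurations, which we call \emph{tests}.
\begin{enumerate}[\normalfont(a)]
\item A \emph{radial test} is a set $\{\zeta x:R^{-1}\le|\zeta|\le R\}$. Here $x$ is uniform in the cube $\mathcal{K}=x^\circ+[-\frac1{2q},\frac1{2q}]^\nu$, and $x^\circ$ has all sites equal to $(I,I)$. For $x\in\mathcal{K}$, all $U_k$ and $V_k$ lie within $1/2$ of $I$ in norm.
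\item Define $\Phi:\mathbb{C}^N\to\mathbb{C}^\nu$ by letting each of the $2M$ matrices $U_k,V_k$ be $\varphi$ of its own $K$ variables, and ignoring the remaining variables. A \emph{coordinate test} is the image under $\Phi$ of a random coordinate annulus. Each factor of $\varphi$ has norm at most $4\rho$ there, so $|x|\le R_0$ on such a test.
\end{enumerate}
Since $\Phi$ is affine in each variable, every test has the form
\begin{equation}\label{eq:test}
\{x'+\zeta x'':a^{-1}\le|\zeta|\le a\},\qquad a\in\{\rho,R\},\qquad |x''|\le 2R_0\le R.
\end{equation}
A program \emph{passes} a test if, at every point of the test, it is defined and all members of its list have norm at most $\Gamma$.

\subsection{Removing singularities}

We need to extend a bound on a polynomial from half of $\mathcal{K}$ to complex arguments.

\begin{lemma}[Homogeneous polynomials]\label{lem:remez}
Let $f$ be a homogeneous polynomial of degree $j$ on $\mathbb{C}^\nu$. If $|f|\le1$ on a subset of $\mathcal{K}$ of at least half its volume, then $|f(x)|\le(64q\nu|x|)^j$ for all $x\in\mathbb{C}^\nu$.
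\end{lemma}
\begin{proof}
The Brudnyi--Ganzburg inequality \cite{BG} states that, for a real polynomial $p$ of degree at most $j$, a convex body $\mathcal{K}\subseteq\mathbb{R}^\nu$, and a subset $\mathcal{E}\subseteq\mathcal{K}$ of positive measure,
\[
\sup_{\mathcal{K}}|p|\le\bigl(4\nu\vol(\mathcal{K})/\vol(\mathcal{E})\bigr)^j\sup_{\mathcal{E}}|p|.
\]
Applied to the real parts of $e^{i\theta}f$, it gives $|f|\le(8\nu)^j$ on $\mathcal{K}$.

Let $|x|\le1/(2q)$. If $x$ has real entries, then $f(x)$ is the coefficient of $\tau^j$ in $f(x^\circ+\tau x)$. Chebyshev's bound on $[-1,1]$ gives $|f(x)|\le(16\nu)^j$. For complex $x$, the number $2^{-j}f(x)$ is the $j$th Fourier coefficient of $\theta\mapsto f(\re(e^{i\theta}x))$, so $|f(x)|\le(32\nu)^j$. Homogeneity completes the proof.
\end{proof}

The next proposition is the main step. It places no restriction on the length of the program.

\begin{proposition}[Regularity at the origin]\label{prop:regular}
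Suppose that a real program passes a random radial test with probability greater than $1-\eta$, and likewise a random coordinate test. Then it is defined at every configuration with $|x|\le r$.
\end{proposition}
\begin{proof}
We use induction on the steps. Only inversions need attention. Suppose that all earlier steps are defined for $|x|\le r$, and that the next step inverts the $m\times m$ block matrix $P$.

\smallskip
\noindent\emph{Step 1: Truncation.} Let $G$ be an earlier member of the list, and let $x\in\mathcal{K}$ give a radial test that is passed. The rational function $G(\zeta x)$ has no pole on that test. It has none for $|\zeta|\le1/R$ either, because $3/(2R)\le r$. Cauchy's estimate on $|\zeta|=R$ gives $\|G^{(j)}(x)\|\le\Gamma R^{-j}$.

This holds on more than half of $\mathcal{K}$. Apply Lemma~\ref{lem:remez} to $v^\ha G^{(j)}(x)w$ for unit vectors $v,w$, and then assemble the blocks of $P$. We obtain
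\begin{equation}\label{eq:taylor}
\|P^{(j)}(x)\|\le\frac\Lambda2\Bigl(\frac{|x|}{2R_0}\Bigr)^j\qquad\text{for all }x\in\mathbb{C}^\nu,\ j\ge0.
\end{equation}
The Taylor series of $P$ thus converges for $|x|<2R_0$. By analytic continuation, it equals $P(x)$ wherever the earlier steps are defined in this polydisc. At such points with $|x|\le R_0$, the truncation $\widehat P=\sum_{j\le D}P^{(j)}$ satisfies
\[
\|P(x)-\widehat P(x)\|\le2^{-D}\Lambda/2\le1/(2\Lambda).
\]
On a coordinate test that is passed, $\|P(x)^{-1}\|\le m\Gamma\le\Lambda/2$. Hence $\sigma_{\min}(\widehat P(x))\ge1/\Lambda$ on every such test.

\smallskip
\noindent\emph{Step 2: From random tests to the whole torus.} We claim that
\begin{equation}\label{eq:torus}
\sigma_{\min}(\widehat P(x))\ge1/\Lambda\qquad\text{whenever all }U_k,V_k\in\Omega .
\end{equation}
If not, there is a constant matrix $E$ with $\|E\|<1/\Lambda$ such that $f(z)=\det(\widehat P(\Phi(z))-E)$ has a zero on $\mathbb{T}^N$. Since $D<M$, formula \eqref{eq:form} shows that each entry of $\widehat P(x)$ is affine in each site. So $f$ has degree at most $mM\le N$ in each variable. By Lemma~\ref{lem:zeros}, with probability at least $\eta$ a coordinate test contains a point where $\sigma_{\min}(\widehat P)\le\|E\|<1/\Lambda$. Such a test is not passed, contrary to the hypothesis.

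\smallskip
\noindent\emph{Step 3: Triangular sections.} Let $x_1,\dots,x_D$ be arbitrary real sites with $U_k\in\Omega$. Let $T(P)$ be the real block lower triangular matrix with blocks
\[
T(P)_{kl}=P[x_k,\dots,x_{l+1}],\qquad0\le l\le k\le D .
\]
Take any $w_0,\dots,w_D\in\mathbb{R}^m$, and extend this sequence by $w_{D+1}=\dots=w_{2D}=0$. Whatever the remaining sites are, there is no wraparound in $\widehat P(x)w$, because $M=2D+1$. Its entries with indices $0,\dots,D$ form $T(P)(w_0,\dots,w_D)$. For $D<k\le2D$,
\[
(\widehat P(x)w)_k=\sum_{j=k-D}^DP[x_k,\dots,x_{k-j+1}]\,w_{k-j}.
\]
Every term on the right has $j\ge1$, and so is linear in $x_k$. Once real sites $x_1,\dots,x_{k-1}$ are fixed, the sum at $x_k=(U_k,\overline{U}_k)$ is a real linear function of $U_k$ with values in $\mathbb{R}^m$. By Lemma~\ref{lem:omega}(ii), we can choose $U_k\in\Omega$ to make it zero.

Do this for $k=D+1,\dots,2D$ in turn, and take any $U_0,V_0\in\Omega$. Then \eqref{eq:torus} gives $\|T(P)(w_0,\dots,w_D)\|\ge\|w\|/\Lambda$. The matrix $T(P)$ is real and does not depend on $w$. Therefore $\|T(P)^{-1}\|\le\Lambda$.

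\smallskip
\noindent\emph{Step 4: An approximate inverse.} In particular, the constant term of $P$ is invertible, so $P$ has a formal inverse $Q$. The map $T$ is multiplicative, since it is evaluation at nilpotent weighted shifts. Thus $T(Q)=T(P)^{-1}$. Its first block column gives
\[
\|Q[x_j,\dots,x_1]\|\le\Lambda,\qquad0\le j\le D,
\]
for all real sites with $U_k\in\Omega$. Multilinearity, Lemma~\ref{lem:omega}(iii), and \eqref{eq:form} now give $\|Q^{(j)}(x)\|\le\Lambda(C_0|x|)^j$ for every configuration $x$ and every $j\le D$.

Let $\widehat Q=\sum_{j\le D}Q^{(j)}$ and $|x|\le r$. Then $\|Q^{(j)}(x)\|\le\Lambda4^{-j}$ for $j\le D$, and $\|P^{(j)}(x)\|\le\Lambda4^{-j}/2$ for all $j$ by \eqref{eq:taylor}. The series $P\widehat Q-I$ has no terms of degree at most $D$, so
\[
\|P(x)\widehat Q(x)-I\|\le\frac{\Lambda^2}2\sum_{j>D}(j+1)4^{-j}\le\frac{\Lambda^2}2\,2^{-D}\le\frac12 .
\]
Hence $P(x)$ is invertible, which completes the induction.
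\end{proof}

\section{Lower bounds for all short real programs}\label{sec:lower}

We keep the parameters \eqref{eq:param}. For $1\le s\le2^b$, we also set
\[
\Theta=14q^3s\Gamma^2,\qquad\delta=\Theta^{-s-1},\qquad L=\lceil\log_2(8R^3/\delta)\rceil .
\]
Then $\log(1/\delta)$ and $L$ are $O(sb)$.

\subsection{Encoding a test in a matrix}

The first lemma lets one matrix stand in for all the points of an annulus. The second says that a program of moderate growth cannot tell the difference.

\begin{lemma}[An annulus of approximate eigenvalues]\label{lem:W}
For $a\ge1$ there is $W_a\in\GL_{2L}(\mathbb{R})$ with $\|W_a\|,\|W_a^{-1}\|\le2a$ such that every $\zeta$ with $a^{-1}\le|\zeta|\le a$ is an eigenvalue of $W_a+E$ for some $E$ with $\|E\|\le2a2^{-L}$.
\end{lemma}
\begin{proof}
Index coordinates by $-L,\dots,L-1$ modulo $2L$. Let $W_ae_j=\omega_je_{j+1}$, where $\omega_j=2a$ for $j<0$ and $\omega_j=1/(2a)$ for $j\ge0$. Define $v$ by $v_0=1$ and $\zeta v_{j+1}=\omega_jv_j$ for $-L\le j<L-1$. Then $|v_j|\le2^{-|j|}$. The only entry of $W_av-\zeta v$ that can be nonzero is $\omega_{L-1}v_{L-1}-\zeta v_{-L}$, which has modulus at most $2a2^{-L}$. Take $E=(\zeta v-W_av)v^\ha/\|v\|^2$.
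\end{proof}

\begin{lemma}[Perturbing a program]\label{lem:perturb}
Suppose that a program with at most $s$ steps has growth at most $2^b$ at some real or complex input. Change each coefficient by at most $\delta$, and each input block by at most $\delta$ in norm. Then the program remains defined, and each member of its list changes by at most $1/\Theta$.
\end{lemma}
\begin{proof}
The list has at most $7q^2s$ members. Suppose that the changes so far are at most $\Delta$, where $\delta\le \Delta\le1/\Theta$. A linear combination then changes by at most $14q^2s\Gamma \Delta$, and a product by at most $2\Gamma \Delta$. In an inversion, $\|P^{-1}\|\le q\Gamma$, and $P$ changes by at most $2q\Delta$. As $2q^2\Gamma \Delta\le1/2$, the new matrix is invertible, and its inverse changes by at most $4q^3\Gamma^2\Delta$. So each step multiplies the bound by at most $\Theta$, and $\Theta^s\delta=1/\Theta$.
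\end{proof}

\subsection{Growth}

We can now prove the main result.

\begin{theorem}[Lower bound on growth]\label{thm:main}
For every $q\ge1$ there is a constant $C$ with the following property. Let $b,s,n$ be integers with $b\ge2$, $1\le s\le2^b$, $n\ge Cs^4b^7$, and $n$ divisible by $q$. Then there is $X=A+iB\in\GL_n(\mathbb{C})$ such that:
\begin{enumerate}[\normalfont(i)]
\item $\|X\|,\|X^{-1}\|\le b^C$, and all blocks $A_{\alpha\beta},B_{\alpha\beta}$ have norm at least one;
\item every real program with at most $s$ steps that is defined at $X$, and whose output satisfies $\|Y-X^{-1}\|\le\|X^{-1}\|/10$, has growth greater than $2^b$ at $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: Choosing the tests.} Call a program \emph{rounded} if it has at most $s$ steps and its coefficients are integer multiples of $\delta$ of modulus at most $\Gamma$. There are $O(s^2)$ coefficients and indices to choose. So the number $\mathcal{N}$ of rounded programs satisfies $\log\mathcal{N}=O(s^3b)$.

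Draw $h=\lceil\eta^{-1}\log(4\mathcal{N})\rceil=O(s^3b^5)$ independent tests of each kind. A program that fails a random test of one kind with probability at least $\eta$ passes all $h$ tests of that kind with probability at most $e^{-\eta h}$. Since $2\mathcal{N}e^{-\eta h}<1$, we can fix $2h$ tests such that every rounded program passing all of them satisfies the hypothesis of Proposition~\ref{prop:regular}.

\smallskip
\noindent\emph{Step 2: Constructing the matrix.} For each chosen test $\tau$, written as in \eqref{eq:test}, define complex matrices of order $2LM$ by
\begin{equation}\label{eq:summand}
A^\tau_{\alpha\beta}=I\otimes A_{\alpha\beta}(x')+W_a\otimes A_{\alpha\beta}(x''),\qquad
B^\tau_{\alpha\beta}=I\otimes B_{\alpha\beta}(x')+W_a\otimes B_{\alpha\beta}(x'').
\end{equation}
The matrices $A^\tau\pm iB^\tau$ are block cyclic shifts. For a radial test their weights are $W_R\otimes U_k$ and $W_R\otimes V_k$. These weights and their inverses have norm at most $4R$. For a coordinate test the weights are obtained from $\varphi$ by substituting $W_\rho$ for at most one variable, and scalar matrices for the others. Each factor of $\varphi$ and its inverse then have norm at most $4\rho$. So these weights and their inverses have norm at most $R_0$.

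Replace each matrix $H$ in \eqref{eq:summand} by the real matrix
$\begin{bsmallmatrix}\re H&-\im H\\ \im H&\re H\end{bsmallmatrix}$.
One fixed unitary similarity takes all such matrices to $H\oplus\overline H$. Let $A_{\alpha\beta}$ and $B_{\alpha\beta}$ be the direct sums of these real matrices over all chosen tests. Their order is $8hLM=O(s^4b^7)$, which is less than $n/q$ when $C$ is large. Pad both of them to order $n/q$ with $1\times1$ summands, equal to $2$ if $\alpha=\beta$ and to $1$ otherwise.

The resulting $X$ is unitarily similar to the direct sum of the matrices $A^\tau+iB^\tau$ and $\overline{A^\tau-iB^\tau}$, together with copies of $(1+i)(I+\mathbf{1}\mathbf{1}^\tp)\in\mathbb{C}^{q\times q}$. Hence
\begin{equation}\label{eq:normX}
\|X\|,\|X^{-1}\|\le4R,
\end{equation}
and (i) follows.

\smallskip
\noindent\emph{Step 3: A program of small growth passes the tests.} Suppose that a program $\Pi$ violates (ii). Round its coefficients to multiples of $\delta$, and call the result $\Pi'$. All steps respect direct sums and simultaneous unitary similarity of the inputs. So $\Pi$ is defined, with growth at most $2^b$, at each of the inputs \eqref{eq:summand}.

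Let $x'+\zeta x''$ be a point of the test $\tau$. By Lemma~\ref{lem:W}, there are a unit vector $v$ and a matrix $E$ with $(W_a+E)v=\zeta v$ and $\|E\|\le2R2^{-L}$. Replacing $W_a$ by $W_a+E$ changes the inputs \eqref{eq:summand} by at most $2R^22^{-L}\le\delta$. By Lemma~\ref{lem:perturb}, $\Pi'$ is defined at the new inputs, and all members of its list have norm at most $2^b+1\le\Gamma$.

The subspace $v\otimes\mathbb{C}^M$ is invariant under the new inputs, which act on it as $A_{\alpha\beta}(x'+\zeta x'')$ and $B_{\alpha\beta}(x'+\zeta x'')$. An invariant subspace of an invertible matrix is invariant under its inverse. So the whole run restricts to this subspace, and the restriction is the run of $\Pi'$ at $x'+\zeta x''$. Thus $\Pi'$ passes every chosen test. By Step~1 and Proposition~\ref{prop:regular}, it is defined at every configuration with $|x|\le r$.

\smallskip
\noindent\emph{Step 4: The output has no pole.} Take one of the chosen radial tests, with direction $x\in\mathcal{K}$, and put $Z=A(x)+iB(x)$. Then $2/3\le\|Z^{-1}\|\le2$, and the corresponding summand $A^\tau+iB^\tau$ of $X$ is $W_R\otimes Z$. Let $Y'(\zeta)$ be the output of $\Pi'$ at $\zeta x$. By Step~3 it is holomorphic for $|\zeta|\le1/R$.

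Let $|\zeta|=1/R$, with $v$ and $E$ as in Step~3. Three estimates are available.
\begin{itemize}
\item By \eqref{eq:normX}, the output of $\Pi$ on this summand is within $2R/5$ of $W_R^{-1}\otimes Z^{-1}$.
\item By Lemma~\ref{lem:perturb}, the output of $\Pi'$ at the perturbed input differs from that output by at most $2q/\Theta\le1/2$.
\item We have $\|W_R^{-1}v-\zeta^{-1}v\|=\|\zeta^{-1}W_R^{-1}Ev\|\le4R^32^{-L}\le\delta/2$.
\end{itemize}
Applying these to vectors of the form $v\otimes w$ gives
\[
\|Y'(\zeta)-\zeta^{-1}Z^{-1}\|\le2R/5+1\qquad\text{for all }|\zeta|=1/R .
\]
Multiply by $\zeta$ and average over the circle. The mean of $\zeta Y'(\zeta)$ is zero, so $\|Z^{-1}\|\le2/5+1/R<2/3$. This is a contradiction.
\end{proof}

\subsection{Rounding errors}

Large intermediate quantities need not harm a floating-point computation, since they may come from scaling alone. We now show that here they do, in the normwise model.

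An \emph{adaptive algorithm} performs the three kinds of steps in Section~\ref{sec:model}. It chooses each step with full knowledge of $X$ and of all results computed so far. Given a unit roundoff $\mathsf{u}$, a computed result is \emph{admissible} if its error has norm at most
\begin{equation}\label{eq:admissible}
\mathsf{u}\sum_j|c_j|\|G_j\|,\qquad\mathsf{u}\|G\|\|G'\|,\qquad\mathsf{u}\,\kappa(P)\|P^{-1}\|,
\end{equation}
for $\sum_jc_jG_j$, $GG'$, and $P^{-1}$ respectively. Any result is admissible if $P$ is singular. These are the usual normwise guarantees for stable subroutines \cite{Higham}, with dimensional factors omitted.

\begin{corollary}[Lower bound on precision]\label{cor:round}
Let $q,b,s,n$ be as in Theorem~\ref{thm:main}, with a larger constant $C$. There is $X\in\GL_n(\mathbb{C})$ with $\kappa(X)\le b^C$ such that, if $\mathsf{u}\ge2^{-b}$, every adaptive algorithm with at most $s$ steps has an admissible run with $\|Y-X^{-1}\|>\|X^{-1}\|/10$.
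\end{corollary}
\begin{proof}
We may take $\mathsf{u}=2^{-b}$. Choose $X$ by Theorem~\ref{thm:main} for $s'=13q^2s$ and $b'=b+C'$, where $C'$ is a large constant. In the rest of the proof, $C$ is the constant of that theorem.

Consider the following run. Whenever zero is admissible, return zero. Otherwise return the exact result, except that in an inversion the blocks of norm at most $\mathsf{u}\|P^{-1}\|/(2q)$ are replaced by zero. This run is admissible.

We build an exact program whose list contains $G/\|G\|$ for each nonzero matrix $G$ of the run. The input blocks are normalized with coefficients at most one, by Theorem~\ref{thm:main}(i). For a nonzero result $G=\sum_jc_jG_j$, the required coefficients $c_j\|G_j\|/\|G\|$ have modulus less than $1/\mathsf{u}$, since zero was not admissible. For a nonzero product, the product of the normalized factors has norm between $\mathsf{u}$ and $1$, and we rescale it.

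For a nonzero inverse we have $\kappa(P)<1/\mathsf{u}$. The blocks of $P/\|P\|$ are obtained from normalized matrices with coefficients at most one. The retained blocks of $(P/\|P\|)^{-1}$ have norms between $\mathsf{u}/(2q)$ and $1/\mathsf{u}$, and we rescale them.

Suppose that the output of the run had relative error at most $1/10$. Its blocks would have norm at most $2(b')^C$, so one more scaling of each block would produce it. The exact program would then have at most $s'$ steps and growth at most $\max\{2q/\mathsf{u},\,2(b')^C\}$. For large $C'$ this is at most $2^{b'}$, contradicting Theorem~\ref{thm:main}.
\end{proof}

The corollary concerns what the guarantees \eqref{eq:admissible} can imply. It does not assert that a particular floating-point implementation commits these errors.

\section{Inversion with smaller growth}\label{sec:upper}

We finish by showing that the restrictions in Theorem~\ref{thm:main} are needed. The methods below are known. Part (ii) combines the normal equations with the Hermitian case in \cite[Section~4.3]{DLY}, and part (iii) is the global Arnoldi method \cite{JMS}.

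\begin{proposition}[Upper bounds]\label{prop:upper}
Let $q=1$, and suppose that $\|X\|,\|X^{-1}\|\le\gamma$.
\begin{enumerate}[\normalfont(i)]
\item If a real inversion of order $2n$ is allowed, then $X^{-1}$ can be computed in $O(1)$ steps with growth at most $\gamma$.
\item If $A^\tp$ and $B^\tp$ are added to the inputs, then $X^{-1}$ can be computed in $O(1)$ steps with growth at most $2\gamma^6$.
\item For $0<\varepsilon\le1$, some real program with $O(n)$ steps and growth at most $2\gamma^2\sqrt n/\varepsilon$ has output satisfying $\|Y-X^{-1}\|\le\varepsilon\|X^{-1}\|$.
\item Some real program with $O(1)$ steps and growth at most $(2\gamma)^{n+3}$ computes $X^{-1}$.
\end{enumerate}
In {\normalfont(iii)} and {\normalfont(iv)} the program depends on $X$.
\end{proposition}
\begin{proof}
(i) Invert $\begin{bsmallmatrix}A&-B\\B&A\end{bsmallmatrix}$.

(ii) Write $X^\ha X=S+iT$, where $S=A^\tp A+B^\tp B$ and $T=A^\tp B-B^\tp A$. Then $\|S\|$, $\|T\|$, and $\|S^{-1}\|$ are at most $\gamma^2$. Apply \eqref{eq:frob} to $S+iT$. The second inverse in that formula is $\re((X^\ha X)^{-1})$, which also has norm at most $\gamma^2$. Finally, multiply $(X^\ha X)^{-1}$ by $X^\ha$.

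(iii) Use the Frobenius inner product, and put $\tau=\varepsilon/(2\gamma\sqrt n)$. Start with $E_1=I/\sqrt n$. Given orthonormal $E_1,\dots,E_j$, let $\mathcal{P}$ be the orthogonal projection onto their complex span $\mathcal{S}$. Stop if $\|(1-\mathcal{P})(XE_j)\|_\F\le\tau$. Otherwise, let $E_{j+1}$ be the normalization of $(1-\mathcal{P})(XE_j)$. Each round takes four real products and two real linear combinations, with coefficients at most $\gamma/\tau$. By the Cayley--Hamilton theorem, the process stops with $j\le n$.

At that point every $Y\in\mathcal{S}$ satisfies $\|(1-\mathcal{P})(XY)\|_\F\le\tau\|Y\|_\F$, and hence $\|\mathcal{P}(XY)\|_\F\ge\|Y\|_\F/(2\gamma)$. The map $Y\mapsto\mathcal{P}(XY)$ is therefore invertible on $\mathcal{S}$. So there is $Y\in\mathcal{S}$ with $\mathcal{P}(XY)=I$ and $\|Y\|_\F\le2\gamma\sqrt n$. It satisfies $\|XY-I\|\le\varepsilon$, and two more linear combinations produce it.

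(iv) Apply \eqref{eq:frob} to $e^{i\theta}X$, with $\theta$ from Theorem~\ref{thm:shift}(ii), and multiply the result by $e^{i\theta}$. The first inverse has norm at most $(2\gamma)^{n+1}$, and the second has norm at most $\gamma$.
\end{proof}

Thus the order $2n$ in Theorem~\ref{thm:main} is the exact threshold. For $q=1$, parts (iii) and (iv) show that its bounds on the number of steps and on the logarithm of the growth are both within a polynomial of the truth.

\section{Conclusion}

Frobenius inversion replaces one real inversion of order $2n$ by operations of order $n$. We have shown that no short transpose-free formula, for any fixed block partition, can make such a replacement and remain normwise stable. Two quantitative questions remain. For $q=1$, the worst-case number of steps needed for polynomial growth on polynomially conditioned matrices lies between $n^{1/4-o(1)}$ and $O(n)$, and we do not know the exponent. Also, the condition number in Theorem~\ref{thm:main} grows polynomially with $b$, whereas in Theorem~\ref{thm:shift} it can be any constant greater than one. We do not know whether a bounded condition number suffices against all short programs.

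\end{document}
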